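# Wilks' theorem for split-sample predictive regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhu, Cai and Peng (2014) states that a split-sample empirical likelihood ratio for the slope of a predictive regression is asymptotically chi-square for stationary, nearly integrated and infinite variance predictors alike. We show that this statement cannot be proved in full, because it is false in exactly one case. In that case the predictor is nearly but not exactly integrated, has no drift, and has finite variance innovations that are correlated with the regression errors. We give an elementary proof in every other case, under a weaker moment condition. We also prove their theorem for the model without intercept in full, and show that a change of weight removes the exception.

**Key words and phrases.** Concentration function, empirical likelihood, nearly integrated, predictive regressions, skew-normal distribution, unit root.

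## 1. Introduction

Tests of return predictability usually regress an asset return $Y_t$ on a lagged variable $X_{t-1}$, such as a valuation ratio. The basic model is

$$
Y_t=\alpha+\beta X_{t-1}+U_t,\qquad X_t=\theta+\phi X_{t-1}+V_t,
$$

where $U_t$ and $V_t$ may be correlated. The persistence and the tails of $X_t$ are hard to determine from data, so one wants a test for $\beta$ whose critical values depend on neither.

Stambaugh (1999) studied the bias of least squares in this model, and Campbell and Yogo (2006) developed a Bonferroni test for persistent predictors. Building on Ling (2005) and Chan, Li and Peng (2012), Zhu, Cai and Peng (2014), henceforth ZCP, applied empirical likelihood to a score with a bounded weight. They removed $\alpha$ by taking differences $\tilde Y_t=Y_t-Y_{t+m}$ at lag $m=[n/2]$. Their main result, their Theorem 2, asserts a chi-square limit in all regimes. Liu, Yang, Cai and Peng (2019) reuse the differencing device, and Liu, Liu, Rao and Lu (2021) quote the unified limit. The only proof of it that we know is the original one.

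The difficulty is already visible for a Gaussian random walk. Let $\phi=1$ and $\theta=0$, and let $(U_t,V_t)$ be standard bivariate normal with correlation $\rho$. Then $\tilde X_{t-1}=-(V_t+\cdots+V_{t+m-1})$ contains $V_t$, and

$$
E\Big\{\frac1{\sqrt{2m}}\sum_{t=1}^m\tilde U_t\operatorname{sgn}(\tilde X_{t-1})\Big\}=-\frac{\rho}{\sqrt\pi}\qquad\text{for every }m.
$$

The weight of ZCP is a smoothed sign, and their proof approximates the score by a martingale. For a nonstationary predictor that approximation can fail. Ibragimov, Kim and Skrobotov (2025) and Hong, Seo and Seong (2026) discuss a similar loss of the martingale property caused by demeaning.

In this paper we determine exactly when the theorem of ZCP is true and prove it there. The idea is to hold the weight constant on each of $k$ blocks. A second moment bound shows that this costs little, and what remains is a signed sum of $k$ normal variables. No functional limit theorem, stochastic integral or local time is needed.

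Several ingredients are borrowed. The likelihood expansion is Owen's (2001), and our stationary case condenses the argument of ZCP. Autoregressive errors are handled by a Beveridge–Nelson decomposition, as in Phillips and Solo (1992). Using a Sobolev inequality to substitute a random parameter into a family of martingales is familiar from anticipating calculus [Nualart (2006)]. At the unit root we use discrete forms of Lévy's sign transformation and of Shepp's (1966) density for the moving increments of Brownian motion.

Section 2 states the results, and Section 3 compares them with the simulations of ZCP. Section 4 concludes, and Section 5 contains the proofs.

## 2. Methodology and asymptotic properties

Consider the model

$$
Y_t=\alpha+\beta X_{t-1}+U_t,\qquad X_t=\theta+\phi X_{t-1}+e_t,\qquad B(L)e_t=V_t, \tag{1}
$$

where $L$ is the lag operator, $X_0$ and $\theta$ are fixed constants, and the true slope is $\beta_0$. We assume the following.

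- **(C1)** The vectors $(U_t,V_t)$, $t\in\mathbb Z$, are i.i.d., with $EU_1=0$ and $0<\sigma^2=EU_1^2<\infty$. The law of $V_1$ is in the domain of attraction of a nondegenerate stable law with index $\alpha^*\in(0,2]$, and $EV_1=0$ if $EV_1^2<\infty$.
- **(C2)** The fixed polynomial $B(z)=1-\sum_{i=1}^pb_iz^i$ has no zero in $|z|\le1$, and $e_t=\sum_{j\ge0}a_jV_{t-j}$, where $1/B(z)=\sum_{j\ge0} a_jz^j$.
- **(C3)** Either $\phi$ is fixed with $|\phi|<1$, or $\phi=1-\gamma/n$ for a fixed $\gamma\ge0$.

Put $g(x)=x/\sqrt{1+x^2}$. For numbers $Z_1,\dots,Z_N$, define

$$
\ell(Z_t:t\le N)=-2\log\sup\Big\{\prod_{t=1}^N(Np_t):\ p_t\ge0,\ \sum_{t=1}^Np_t=1,\ \sum_{t=1}^Np_tZ_t=0\Big\}.
$$

When $\alpha=0$, ZCP use $l_n(\beta)=\ell\big((Y_t-\beta X_{t-1})g(X_{t-1}):t\le n\big)$.

**Theorem 1.** *Under (C1)–(C3) with $\alpha=0$, we have $l_n(\beta_0)\to_d\chi_1^2$.*

**Remark 1.** Conditions (C1)–(C3) cover those of ZCP, with the root condition written in the form that their proof uses. They also require a moment of $U_1$ of order above two, which we do not need.

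When $\alpha$ is unknown, put $m=[n/2]$ and write $\tilde W_t=W_t-W_{t+m}$ for any sequence $W_t$. The statistic of ZCP is

$$
\tilde l_n(\beta)=\ell\big((\tilde Y_t-\beta\tilde X_{t-1})g(\tilde X_{t-1}):t\le m\big).
$$

Their Theorem 2 claims that $\tilde l_n(\beta_0)\to_d\chi_1^2$ in all cases. The case that must be excluded is

$$
\phi=1-\gamma/n\ \text{ with }\gamma>0,\qquad\theta=0,\qquad EV_1^2<\infty,\qquad\rho:=\operatorname{Corr}(U_1,V_1)\ne0. \tag{E}
$$

**Theorem 2.** *Under (C1)–(C3), we have $\tilde l_n(\beta_0)\to_d\chi^2_1$ unless all four conditions in (E) hold.*

**Theorem 3.** *Under (C1)–(C3) and (E), put $\kappa=e^{-\gamma/2}/2$ and $\tau=\int_0^1e^{\gamma u}du$. Then, for every $M>0$,*

$$
\limsup_{n\to\infty}E\min\{\tilde l_n(\beta_0),M\}\le1-\frac{\rho^2\kappa(1-2\kappa)}{4\pi\tau^2}<1 .
$$

*Hence $\tilde l_n(\beta_0)$ does not converge in distribution to $\chi_1^2$.*

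In particular, correlated Gaussian innovations with $B=1$, $\theta=0$ and $\phi=1-1/n$ give a counterexample to the published statement.

**Remark 2.** ZCP split $\tilde X_t$ into an adapted part $W_{t,1}$ and a remainder $W_{t,2}$, and discard the remainder by the mean value theorem. Near the unit root the remainder is not of smaller order, and it can change the sign of $\tilde X_t$. The intermediate point need not then be far enough from zero for their bound on $g'$.

The normal limit that they deduce is incorrect even at $\phi=1$. If $\phi=1$, $\theta=0$ and $EV_1^2<\infty$, formula (11) below shows that the standardized score has limiting density

$$
2\Phi'(z)\,\Phi\big(-\rho z/\sqrt{2-\rho^2}\big),
$$

where $\Phi$ is the standard normal distribution function. This is the skew-normal law of Azzalini (1985). Wilks' theorem survives here because the square of a skew-normal variable is $\chi_1^2$.

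The exception disappears if the weight is evaluated at $X_{t-1}$ instead of $\tilde X_{t-1}$. Define

$$
\hat l_n(\beta)=\ell\big((\tilde Y_t-\beta\tilde X_{t-1})g(X_{t-1}):t\le m\big).
$$

**Theorem 4.** *Under (C1)–(C3), we have $\hat l_n(\beta_0)\to_d\chi_1^2$.*

Thus $\{\beta:\hat l_n(\beta)\le\chi^2_{1,b}\}$, with $\chi^2_{1,b}$ the $b$th quantile of $\chi_1^2$, has asymptotic coverage $b$ in every case. The weight is a predictable instrument in the spirit of So and Shin (1999). We do not study the power of this test.

## 3. The Monte Carlo evidence

The exception can be seen in the simulations of ZCP. The following sizes of their split-sample test are taken from their Tables 2 and 5, where $n=300$, $\theta=0$ and the nominal level is $0.10$. The finite variance designs have $\rho=-0.75$. With 10,000 replications, the standard error is about $0.003$.

| $\phi$ | Tail of $V_t$ | Table 2, $b_1=0$ | Table 2, $b_1=-0.5$ | Table 5, $h=2$ |
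|---|---|---|---|---|
| 0.9 | finite variance | 0.1048 | 0.1070 | 0.1006 |
| **0.99** | **finite variance** | **0.0869** | **0.0885** | **0.0853** |
| 1 | finite variance | 0.1051 | 0.1071 | 0.1043 |
| 0.99 | index 1.5 | 0.1055 | 0.1034 | 0.0925 |
| 0.99 | index 0.5 | 0.1012 | 0.1020 | 0.1033 |

The second row is case (E) with $\gamma=3$. Its entries lie 3.8 to 4.9 standard errors below the nominal level, in the direction suggested by Theorem 3. The proofs do not use these numbers.

## 4. Conclusion

The chi-square limit claimed by ZCP for their split-sample statistic holds if and only if (E) fails. For a stationary predictor it follows from a martingale approximation. Near the unit root it follows either from asymptotic independence of the weights and the errors or, when $\phi=1$, from an exact symmetry. In case (E) the limit is not chi-square, but a predictable weight restores it.

## 5. Proofs

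Throughout, $n$ is large, $C$ and $c$ denote positive constants, and $\operatorname{sgn}(0)=1$. We use $|g|\le1$ and $|g'|\le1$. Since $EU_1^2<\infty$, we also have $\max_{t\le n}|U_t|=o_p(\sqrt n)$. We first record three standard facts.

**Lemma 1.** *If $\max_{t\le N}|Z_t|=o_p(\sqrt N)$, $\sum Z_t=O_p(\sqrt N)$ and $N^{-1}\sum Z_t^2\to_pv>0$, then $\ell(Z_t:t\le N)=(\sum Z_t)^2/(Nv)+o_p(1)$.*

*Proof.* Put $M=\max|Z_t|$, $S=\sum Z_t$ and $Q=\sum Z_t^2$. With probability tending to one, $Q>M|S|$, so the $Z_t$ take both signs. Then $\ell=2\sum\log(1+\lambda Z_t)$, where all $1+\lambda Z_t>0$ and the Lagrange multiplier satisfies $S=\lambda\sum Z_t^2/(1+\lambda Z_t)$. This gives $|\lambda|\le|S|/(Q-M|S|)$. Hence $\lambda M=o_p(1)$ and $\lambda=(S/Q)\{1+o_p(1)\}$. Taylor's formula yields $\ell=2\lambda S-\lambda^2Q\{1+o_p(1)\}=S^2/Q+o_p(1)$. ∎

**Lemma 2.** *Let $\varepsilon_t$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, with a fixed law of mean zero and finite variance $v$. Let $w_t$ be $\mathcal F_{t-1}$-measurable, with $|w_t|\le1$ and $N^{-1}\sum_{t\le N}w_t^2\to_p\omega$, a constant. Then*

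$$
N^{-1/2}\sum\varepsilon_tw_t\to_dN(0,v\omega),\qquad N^{-1}\sum\varepsilon_t^2w_t^2\to_pv\omega .
$$

*Proof.* A martingale difference array has a normal limit if its conditional variances sum to a constant in probability and the conditional Lindeberg condition holds [Hall and Heyde (1980), Corollary 3.1]. Here the Lindeberg condition follows from $|\varepsilon_tw_t|\le|\varepsilon_t|$.

For the second claim, split $\varepsilon_t^2-v$ into a bounded centered part and a part of arbitrarily small $L^1$ norm. The bounded part contributes a martingale average with variance $O(1/N)$. ∎

**Lemma 3.** *There are constants $s_n\to\infty$ and $\nu_n$ such that, for nonrandom weights with $|w_j|\le K$:*

*(a) $nE\min(1,\tilde V_1^2/s_n^2)\le C$, and $s_n/\sqrt n\to\infty$ if $EV_1^2=\infty$;*

*(b) $\sum_{j=1}^nw_j(V_j-\nu_n)=O_p(s_n)$;*

*(c) if $|w_j|\ge1/K$ for at least $\epsilon n$ indices, then $P(\sum_{j=1}^nw_jV_j\in I)\le C_{\epsilon,K}/s_n$ for every unit interval $I$.*

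*If $EV_1^2<\infty$, we may and do take $\nu_n=0$ and $s_n^2=2mEV_1^2$.*

*Proof.* Let $\psi$ be the characteristic function of $V_1$, and put $H(u)=1-|\psi(u)|^2=E(1-\cos u\tilde V_1)$. We use two classical properties of domains of attraction [Feller (1971), Chapter XVII; Ibragimov and Linnik (1971), Section 2.6]. First, for the norming and centering constants,

$$
n\{e^{-iu\nu_n/s_n}\psi(u/s_n)-1\}\to\Lambda(u)\quad\text{locally uniformly},
$$

where $e^\Lambda$ is the stable characteristic function. In particular, $nH(u/s_n)\to c|u|^{\alpha^*}$ locally uniformly. Second, $H$ is regularly varying at zero with index $\alpha^*$.

For (a), integrate $nH(u/s_n)$ over $[0,1]$ and use $1-(\sin y)/y\ge c\min(1,y^2)$. The resulting bound reads $E\min(s_n^2,\tilde V_1^2)\le Cs_n^2/n$, which also gives the second claim.

For (b), the characteristic function of the sum divided by $s_n$ is within $\sup_{|v|\le K|u|}|\Lambda(v)|+o(1)$ of one. This implies tightness.

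For (c), Potter's bound [Bingham, Goldie and Teugels (1987), Theorem 1.5.6] gives $u_0>0$ such that $H(u)\ge\frac12H(1/s_n)|s_nu|^{\alpha^*/2}$ for $1/s_n\le|u|\le u_0$. So $S=\sum w_jV_j$ satisfies

$$
|Ee^{iuS}|\le\prod_je^{-H(w_ju)/2}\le C\exp(-c|s_nu|^{\alpha^*/2})\qquad\text{for }|u|\le u_0/K.
$$

Now apply Esseen's (1968) inequality $P(S\in I)\le C_\delta\int_{-\delta}^{\delta}|Ee^{iuS}|\,du$ with $\delta=u_0/K$. ∎

**Representations of the predictor.** Fix $r<1$ close enough to one for the geometric bounds below. Since $V_1$ has a moment of some positive order, $\bar V_t=\sum_{j\ge0}r^j|V_{t-j}|$ is finite and stationary.

If $\phi$ is fixed with $|\phi|<1$, expand $1/\{(1-\phi z)B(z)\}=\sum c_jz^j$, where $c_0=1$ and $|c_j|\le Cr^j$. Then

$$
X_t=X_t^\circ+\phi^t(X_0-X_0^\circ),\qquad X_t^\circ=\frac\theta{1-\phi}+\sum_{j\ge0}c_jV_{t-j}. \tag{2}
$$

If $\phi=1-\gamma/n$, put

$$
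\bar a=\sum_{j\ge0}a_j\phi^{-j},\qquad d_j=-\sum_{l>j}a_l\phi^{j-l},\qquad\zeta_t=\sum_{j\ge0}d_jV_{t-j}.
$$

Then $\bar a\to1/B(1)>0$ and $|d_j|\le Cr^j$. Comparing coefficients gives $e_t=\bar aV_t+\zeta_t-\phi\zeta_{t-1}$, so

$$
X_t=J_t+\zeta_t,\qquad J_t=\theta+\phi J_{t-1}+\bar aV_t,\qquad|\zeta_t|\le C\bar V_t. \tag{3}
$$

Here $J_0=O_p(1)$ depends only on $\{V_j:j\le0\}$. The powers $\phi^j$, $|j|\le n$, are bounded away from zero and infinity.

### Proof of Theorems 1 and 4

Let $N=n$ or $N=m$. We claim that $N^{-1}\sum_{t\le N}g^2(X_{t-1})$ converges in probability to a positive constant. In the stationary case, (2) and the ergodic theorem give the limit $Eg^2(X_0^\circ)>0$. Otherwise, (3) and Lemma 3(c) show that $|X_t|\to_p\infty$ uniformly over $\epsilon n\le t\le n$ for each $\epsilon>0$, so the limit is one.

Apply Lemmas 2 and 1 with $w_t=g(X_{t-1})$. For Theorem 1, take $\varepsilon_t=U_t$ and the natural filtration. For Theorem 4, take $\varepsilon_t=\tilde U_t$ and

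$$
\mathcal F_t=\sigma\{(U_j,V_j):j\le t\ \text{ or }\ m<j\le m+t\},\qquad 0\le t\le m. \tag{4}
$$

This proves both theorems. ∎

### Proof of Theorem 2

Call an array *transient* if the sum of its absolute values over $t$ is $O_p(1)$. Adding a transient array to $x_t$ changes both $m^{-1/2}\sum\tilde U_{t+1}g(x_t)$ and $m^{-1}\sum\tilde U^2_{t+1}g^2(x_t)$ by $o_p(1)$. For any coefficients with $|c_j|\le Cr^j$, the array $\sum_{j\le h}c_{t-j}\tilde V_j$, $t\ge h$, is transient, because its absolute sum is at most $C(\bar V_h+\bar V_{h+m})$.

Suppose first that $\phi$ is fixed with $|\phi|<1$. By (2), $\tilde X_t$ differs by a transient array from $W_t=\sum_{j=1}^tc_{t-j}\tilde V_j$, which is adapted to (4). The variables $\tilde V_1,\dots,\tilde V_m$ are i.i.d. with a fixed law. So, in law, $(W_t)$ is a fixed nondegenerate stationary moving average plus a transient array. By the ergodic theorem, $m^{-1}\sum g^2(W_{t-1})$ has a positive constant limit in probability. Lemmas 2 and 1 finish this case.

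From now on let $\phi=1-\gamma/n$. Steps 1–3 do not exclude (E).

**Step 1: Reduction to the score.** By (3), $\tilde X_t=\bar a\phi^tG_t+\tilde\zeta_t$ for $0\le t\le m$, where

$$
G_t=\frac{(1-\phi^m)J_0}{\bar a}-\sum_{j=1}^m\phi^{m-j}\Big(V_j+\frac\theta{\bar a}\Big)+\sum_{j=1}^t\phi^{-j}\tilde V_j. \tag{5}
$$

For $t<j\le t+m$, the coefficient of $V_j$ in $G_t$ is $-\phi^{m-j}$. Put $\mu_n=-(\nu_n+\theta/\bar a)\sum_{j=0}^{m-1}\phi^j$. Lemma 3 gives, uniformly in $t$ and in unit intervals $I$,

$$
G_t-\mu_n=O_p(s_n),\qquad P(G_t\in I)\le C/s_n. \tag{6}
$$

Thus $g^2(\tilde X_t)\to_p1$ uniformly in $t$. The $\tilde U_t^2$ have a fixed integrable law, so $m^{-1}\sum\tilde U_t^2\{1-g^2(\tilde X_{t-1})\}\to0$ in $L^1$. Hence $m^{-1}\sum\tilde U_t^2g^2(\tilde X_{t-1})\to_p2\sigma^2$. By Lemma 1,

$$
\tilde l_n(\beta_0)=T_n^2+o_p(1),\qquad T_n=\frac1{\sigma\sqrt{2m}}\sum_{t=0}^{m-1}\tilde U_{t+1}g(\tilde X_t), \tag{7}
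$$

provided that $T_n=O_p(1)$. This will follow from Step 2.

**Step 2: Freezing the weights.** For even $k$, put $t_i=[im/k]$ and

$$
\xi_{n,i}=\frac1{\sigma\sqrt{2m}}\sum_{t_{i-1}<t\le t_i}\tilde U_t,\qquad T_{n,k}=\sum_{i=1}^kg(G_{t_{i-1}})\,\xi_{n,i}.
$$

Clearly $T_{n,k}=O_p(1)$ for fixed $k$. We show that

$$
\lim_{k\to\infty}\limsup_{n\to\infty}P(|T_n-T_{n,k}|>\epsilon)=0\qquad\text{for all }\epsilon>0. \tag{8}
$$

Treat separately the two halves $h\le t<h'$, where $(h,h')$ is $(0,[m/2])$ or $([m/2],m)$. Let $t^*$ be the largest $t_i\le t$, and put

$$
S_t=\sum_{h<j\le t}\phi^{-j}\tilde V_j,\qquad z_t=\sum_{h<j\le t}d_{t-j}\tilde V_j.
$$

Then $G_t=G_h+S_t$, and $\tilde\zeta_t-z_t$ is transient. So this half contributes $R(G_h)+o_p(1)$ to $T_n-T_{n,k}$, where

$$
R(x)=\frac1{\sigma\sqrt{2m}}\sum_{h\le t<h'}\tilde U_{t+1}\delta_t(x),\qquad\delta_t(x)=g\big(\bar a\phi^t(x+S_t)+z_t\big)-g(x+S_{t^*}).
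$$

For nonrandom $x$, both $R(x)$ and $R'(x)$ are sums of martingale differences for (4). Therefore

$$
\Delta_{n,k}:=\sup_xE\{R(x)^2+R'(x)^2\}=\sup_x\frac1m\sum_{h\le t<h'}E\{\delta_t(x)^2+\delta_t'(x)^2\}.
$$

The functions $\delta_t$ and $\delta_t'$ are bounded by a constant. As $n\to\infty$, they tend to zero uniformly on the event

$$
|x+S_{t^*}|>2k^{-1/3}s_n,\qquad|S_t-S_{t^*}|\le k^{-1/3}s_n,\qquad|z_t|\le s_n^{1/2},
$$

because there the two arguments of $g$ are large and have the same sign. Fix $\epsilon'>0$ and suppose that $t^*\ge h+\epsilon'n$. The following bounds are uniform in $x$ and $t$.

- The first inequality fails with probability at most $C_{\epsilon'}k^{-1/3}+o(1)$, by Lemma 3(c).
- The second fails with probability at most $C(m/k)k^{2/3}E\min(1,\tilde V_1^2/s_n^2)\le Ck^{-1/3}$. To see this, truncate the symmetric variables $\tilde V_j$ at $s_n$, and use Chebyshev's inequality and Lemma 3(a).
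- The third fails with probability $o(1)$, since $|z_t|\le C(\bar V_t+\bar V_{t+m})$.

At most $\epsilon'n+m/k+1$ values of $t$ remain. Since $\epsilon'$ is arbitrary, $\lim_k\limsup_n\Delta_{n,k}=0$.

We now substitute $x=G_h$. The function $R$ involves only innovations with indices in $(h,h']\cup(m+h,m+h']$. Hence the part

$$
A=-\sum_{h'<j\le m+h}\phi^{m-j}V_j
$$

of $G_h$ is independent of $(R,G_h-A)$. It has at least $[m/2]$ terms, which is why we work with halves. By Lemma 3(c), $P(G_h\in I\mid R)\le C/s_n$ for every unit interval $I$. Moreover,

$$
\sup_IR^2\le\int_I(R^2+2|RR'|)\le2\int_I(R^2+R'^2).
$$

Thus $E\{R(G_h)^2;\,G_h\in I\}\le C\Delta_{n,k}/s_n$. Summing over unit intervals gives, for every $K\ge1$,

$$
E\{R(G_h)^2;\ |G_h-\mu_n|\le Ks_n\}\le CK\Delta_{n,k}.
$$

Together with the first part of (6), this proves (8).

**Step 3: The limit for fixed $k$.** By (6), every subsequence has a further subsequence along which $\mu_n/s_n$ converges in $[-\infty,\infty]$ and the $\xi_{n,i}$ and $(G_{t_i}-\mu_n)/s_n$ converge jointly in law. Let $\xi_i$ and $D_i\in[-\infty,\infty]$ denote the limits of $\xi_{n,i}$ and $G_{t_i}/s_n$. The $\xi_i$ are i.i.d. $N(0,1/k)$, and $P(D_i=0)=0$ by (6). Along this subsequence,

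$$
T_{n,k}\to_dT^{(k)}:=\sum_{i=1}^k\operatorname{sgn}(D_{i-1})\,\xi_i. \tag{9}
$$

By (7) and (8), the theorem follows if every such limit satisfies $(T^{(k)})^2\sim\chi_1^2$. This is immediate whenever the signs are independent of $(\xi_i)$. There are three cases.

*(i) $EV_1^2=\infty$.* Drop the negligible $J_0$ term in (5). Up to a factor of modulus one, the joint characteristic function of $(\xi_{n,i})$ and $((G_{t_i}-\mu_n)/s_n)$ is

$$
\prod_{j=1}^{2m}E\exp(iu_jU_1/\sqrt n+iv_jV_1/s_n),
$$

with bounded $u_j$ and $v_j$. Write the covariance of the two exponentials in each factor as half the expected product of their differences from an independent copy. This shows that the joint characteristic function differs from the product of the two marginal ones by at most

$$
CE(|U_1-U_2|\,\Gamma_n),\qquad\Gamma_n=\sqrt n\min(1,|V_1-V_2|/s_n).
$$

By Lemma 3(a), $\Gamma_n$ is bounded in $L^2$ and tends to zero almost surely. By the Cauchy–Schwarz inequality, $|U_1-U_2|\Gamma_n$ is uniformly integrable, so its mean tends to zero. Hence $(D_i)$ and $(\xi_i)$ are independent.

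*(ii) $EV_1^2<\infty$ and $\theta\ne0$.* Here $|\mu_n|/s_n\to\infty$, so the signs in (9) are nonrandom.

*(iii) $EV_1^2<\infty$ and $\theta=0$.* In the first sum in (5), write $2V_j=\tilde V_j+(V_j+V_{j+m})$. The term in parentheses is uncorrelated with $(\tilde U_j,\tilde V_j)$. With $\kappa=e^{-\gamma/2}/2$ and $\tau=\int_0^1e^{\gamma u}du$, the multivariate Lindeberg theorem gives

$$
D_l=\kappa\eta_0+(1-\kappa)\sum_{1\le i\le l}\eta_i-\kappa\sum_{l<i\le k}\eta_i. \tag{10}
$$

Here $\eta_0$ is the limit of $-s_n^{-1}\sum_{j=1}^m\phi^{-j}(V_j+V_{j+m})$, and $\eta_i$ is the limit of $(G_{t_i}-G_{t_{i-1}})/s_n$. The elements $\eta_0,(\xi_1,\eta_1),\dots,(\xi_k,\eta_k)$ are independent and centered Gaussian, with

$$
\operatorname{Var}\eta_0=\tau,\qquad\operatorname{Var}\eta_i=\int_{(i-1)/k}^{i/k}e^{\gamma u}du,\qquad\rho_i:=\operatorname{Cov}(\xi_i,\eta_i)=\rho\int_{(i-1)/k}^{i/k}e^{\gamma u/2}du.
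$$

If $\rho=0$, the signs are again independent of $(\xi_i)$. Outside (E), only case (iii) with $\gamma=0$ remains.

**Step 4: The unit root.** Let $\gamma=0$ in (10), and put $\xi=\sum_{i=1}^k\xi_i$ and $\eta=\sum_{i=1}^k\eta_i$. For real $x$, write $x_i=x+\eta_1+\cdots+\eta_i$, with $x_0=x$. Given the pairs $(\xi_i,\eta_i)$, the variable $D_0=(\eta_0-\eta)/2$ has density $2\Phi'(x+x_k)$ at $x$. So for bounded measurable $f\ge0$,

$$
Ef(T^{(k)})=\int E\Big\{f\Big(\sum_i\operatorname{sgn}(x_{i-1})\xi_i\Big)\,2\Phi'(x+x_k)\Big\}dx.
$$

For fixed $x$, the signs are predictable and the pairs are independent and symmetric. Hence the pairs $\operatorname{sgn}(x_{i-1})(\xi_i,\eta_i)$ have the same joint law as the original ones. Changing to these variables gives

$$
Ef(T^{(k)})=E\Big\{f(\xi)\int2\Phi'(x+y_k(x))\,dx\Big\},
$$

where $y_0(x)=x$ and $y_i=y_{i-1}+\operatorname{sgn}(y_{i-1})\eta_i$.

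The inner integral can be evaluated exactly. By induction, $y_k$ is a translation on each of finitely many intervals. The function $q=|y_k|$ is continuous, because $|y_i|=\big||y_{i-1}|+\eta_i\big|$. Off a finite set we have $q'=\operatorname{sgn}(y_k)$, and therefore

$$
\frac d{dx}\{\Phi(x+q)+\Phi(x-q)\}=2\Phi'(x+y_k).
$$

For large $|x|$ we have $q(x)=|x|+\eta$. So the integral equals $1+\Phi(-\eta)-\Phi(\eta)=2\Phi(-\eta)$, and

$$
Ef(T^{(k)})=E\{f(\xi)\,2\Phi(-\eta)\}. \tag{11}
$$

If $f$ is even, replace $(\xi,\eta)$ by $(-\xi,-\eta)$ and average the two expressions. This gives $Ef(T^{(k)})=Ef(\xi)$. Hence $(T^{(k)})^2\sim\chi^2_1$, and Theorem 2 is proved. ∎

The density in Remark 2 follows from (8) and (11), since $E\{\Phi(-\eta)\mid\xi=z\}=\Phi(-\rho z/\sqrt{2-\rho^2})$.

### Proof of Theorem 3

Under (E), relations (7)–(10) hold along the full sequence, with $0<\kappa<1/2$. We bound $E(T^{(k)})^2$. Its diagonal terms sum to one.

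Fix $i<j$, and put $D=D_{i-1}$ and $D'=D_{j-1}$. By (10), $(D,D')$ is a nondegenerate Gaussian vector. Let $p_0$ be its density at the origin, and put $F(x,y)=E\{\operatorname{sgn}(D+x)\operatorname{sgn}(D'+y)\}$. Exponential tilting shifts the mean of a Gaussian vector by its covariance with the exponent. Hence

$$
E\{e^{u\xi_i+v\xi_j}\operatorname{sgn}D\operatorname{sgn}D'\}=e^{(u^2+v^2)/(2k)}F\big(-\kappa\rho_iu-\kappa\rho_jv,\ (1-\kappa)\rho_iu-\kappa\rho_jv\big).
$$

Taking the mixed derivative at the origin gives

$$
m_{ij}:=E\{\xi_i\xi_j\operatorname{sgn}D\operatorname{sgn}D'\}=\kappa\rho_i\rho_j\{\kappa(F_{xx}+F_{xy})-(1-\kappa)(F_{xy}+F_{yy})\}.
$$

We have $F_x(x,y)=2p_D(-x)E\{\operatorname{sgn}(D'+y)\mid D=-x\}$, where $p_D$ is the density of $D$, and a similar formula for $F_y$. So at the origin,

$$
F_{xy}=4p_0,\qquad F_{xx}=-4p_0\frac{\operatorname{Cov}(D,D')}{\operatorname{Var}D},\qquad F_{yy}=-4p_0\frac{\operatorname{Cov}(D,D')}{\operatorname{Var}D'}.
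$$

Put $w=\operatorname{Var}(D'-D)$. By (10), $\operatorname{Cov}(D,D-D')=\kappa w$ and $\operatorname{Cov}(D',D'-D)=(1-\kappa)w$. Therefore

$$
m_{ij}=4p_0\kappa\rho_i\rho_jw\Big\{\frac{\kappa^2}{\operatorname{Var}D}-\frac{(1-\kappa)^2}{\operatorname{Var}D'}\Big\}.
$$

Again by (10), $2\kappa^2\tau\le\operatorname{Var}D_l\le\{\kappa^2+(1-\kappa)^2\}\tau\le\tau$ for all $l$. The expression in braces is thus at most

$$
\frac1\tau\Big\{\frac12-\frac{(1-\kappa)^2}{\kappa^2+(1-\kappa)^2}\Big\}\le-\frac{1-2\kappa}{2\tau}.
$$

Also $p_0\ge1/(2\pi\tau)$, $\rho_i\rho_j\ge\rho^2/k^2$ and $w\ge(j-i)/k$. Since $\sum_{i<j}(j-i)=(k^3-k)/6\ge k^3/8$ for $k\ge2$, we obtain

$$
E(T^{(k)})^2=1+2\sum_{i<j}m_{ij}\le1-\frac{\rho^2\kappa(1-2\kappa)}{4\pi\tau^2}.
$$

This bound does not depend on $k$. The function $x\mapsto\min(x^2,M)$ is bounded and Lipschitz, so (7)–(9) give the stated inequality. Finally, $E\min(\chi_1^2,M)\to1$ as $M\to\infty$, which rules out a $\chi_1^2$ limit. ∎
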